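# Local Rank Inference for Varying Coefficient Models With Arbitrary Errors Independent of the Covariates

Claude

*Autonomous unpublished manuscript*

The theory of local rank regression assumes independent errors with a fixed smooth density. We ask what remains true when the errors are only required to be independent of the covariates. For independent and identically distributed covariates of fixed dimension, under mild design conditions and with twice boundedly differentiable coefficient functions, we study the percentile interval obtained by perturbing the local rank objective function. After widening by any amount of larger order than the squared bandwidth, it has asymptotic coverage at least nominal at a given point, uniformly over all joint distributions of the errors. The errors may be discrete, singular, dependent or deterministic, and the estimator need have no limit distribution. With regular errors and undersmoothing, the interval is asymptotically the usual normal one. The efficiency guarantee is less durable. When smoothing bias is negligible, the sharp uniform bound for the whole coefficient vector, measured by tail probabilities relative to least squares, is 27/125. For a single coefficient, no positive bound holds across designs, even in the linear model, once the error density may vary with the sample size.

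KEY WORDS: Asymptotic relative efficiency; Gaussian isoperimetry; Local rank; Percentile interval; Uniform validity.

## 1. INTRODUCTION

Wang, Kai, and Li (2009) estimated varying coefficients by minimizing a kernel-weighted sum of absolute differences between residuals. They gave two reasons to trust the method when the error distribution is unknown. First, its efficiency relative to local least squares is at least $0.864^{4/5}$, a constant inherited from Hodges and Lehmann (1956). Second, its standard errors can be obtained by randomly perturbing the objective function, as in Jin, Ying, and Wei (2001).

Both statements are limits taken at a fixed smooth error density. Like the classical theory of Jurečková (1971) and Jaeckel (1972), they require the number of pairs of errors within distance $s$ to be proportional to $s$, down to the scale of a standard error. This can fail for counts, for rounded measurements and for densities with a pole. The estimator then need not be asymptotically linear, and perturbation need not estimate its distribution consistently. Since rank methods are chosen for protection against an unknown error distribution, it matters which guarantees survive.

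Our main result is that valid inference survives with no assumption on the errors beyond independence from the covariates. One uses the quantiles of the perturbed estimates in place of their standard deviation, and adds an allowance for smoothing bias. For independent and identically distributed (iid) covariates of fixed dimension and smooth coefficient functions, the resulting interval is asymptotically valid at a given point, uniformly over all error vectors. Its length follows the spacing of the errors. With regular errors and undersmoothing, nothing is lost to first order.

The reason lies in the pairwise differences. The collection of all $\epsilon_i-\epsilon_j$ is symmetric whatever the errors are. The estimator is therefore approximately an odd function of a Gaussian score, although that function may be nonlinear and discontinuous. The Gaussian isoperimetric inequality turns oddness into coverage. The main technical work is to make this argument uniform when there is no rate of convergence and no limiting objective function.

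We also examine efficiency uniformly over the errors. When bias is negligible, the constant $0.864=108/125$ must be replaced by $27/125$ for the whole coefficient vector. For a single coefficient, there is no uniform Hodges–Lehmann theorem across designs. We construct linear models with bounded covariates and smooth error densities, varying with the sample size and converging weakly to the normal, in which the Wilcoxon estimator of one coefficient is arbitrarily inefficient.

Several lines of work are related. With a single parameter, an exact interval follows by inverting a rank test. Local linear fitting always has nuisance parameters, and projecting a joint rank region is wasteful: with two covariates it lengthens a 95% interval by about 70%. Ghosh et al. (2021) treated nonrandom errors in randomized experiments, but assumed the linear growth of pair counts described above. Tu et al. (2026) obtained refined linear representations for rank regression with regular errors. Knight (1998) derived nonnormal limits for $L_1$ regression when the local objective function converges.

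The use of symmetry to validate resampled values goes back to Hartigan (1969). Léger and MacGibbon (2006) observed in simulations that percentile intervals can overcover when the bootstrap is inconsistent. The sample-splitting intervals of Kuchibhotla, Balakrishnan, and Wasserman (2024) and Paul and Kuchibhotla (2024) need only small median bias. At the 95% level they are about 50% and 25% longer, respectively, than the normal interval in regular problems. We know of no earlier result that validates resampling for rank regression with nuisance parameters over all error distributions.

Section 2 defines the interval. Section 3 states the results on coverage, length and efficiency. Section 4 shows that two natural alternatives fail. The Appendix contains the regularity conditions and the proofs.

## 2. LOCAL RANK PERTURBATION INTERVAL

Consider the model
$$Y_i=a_0(U_i)+X_i^Ta(U_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
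where $U_i$ is scalar and $X_i\in\mathbb R^p$. Fix a point $u_0$, a bandwidth $h$ and a kernel $K$ supported on $(-1,1)$. Relabel the observations with $|U_i-u_0|<h$ as $1,\dots,N$, and put
$$t_i=(U_i-u_0)/h,\qquad k_i=K(t_i),\qquad W_i=(X_i^T,\,t_iX_i^T,\,t_i)^T .$$
Let $\beta=(a(u_0)^T,\,ha'(u_0)^T,\,ha_0'(u_0))^T$. After absorbing $a_0(u_0)$ into the errors, we have
$$Y_i=W_i^T\beta+\epsilon_i+\Delta_i,\qquad i=1,\dots,N,\tag{2}$$
where $\Delta_i$ is the Taylor remainder.

Let $V_1,V_2,\dots$ be iid nonnegative variables with mean $1/2$ and variance 1, independent of the data. The perturbed estimator $\bar\beta$ of Wang, Kai, and Li (2009) is any measurable minimizer of
$$\sum_{i<j}(V_i+V_j)\,k_ik_j\,\big|Y_i-Y_j-(W_i-W_j)^T\beta\big| .\tag{3}$$
Setting every $V_i=1/2$ gives the local rank estimator $\hat\beta$. For a unit vector $\ell$, let $Q(\cdot)$ be the quantile function of $\ell^T\bar\beta$ given the data. We study the percentile interval (Efron 1981) with a nonrandom bias allowance $\lambda=\lambda_n\ge0$:
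$$I_n=\big[\,Q(\alpha/2)-\lambda,\;\;Q(1-\alpha/2)+\lambda\,\big].\tag{4}$$
When $\ell$ is the $m$th coordinate vector and $1\le m\le p$, its target is $a_m(u_0)$.

It is convenient to treat (2) as a model in its own right. Let $(k,W)$ and $(k',W')$ be independent copies of $(k_i,W_i)$, and write
$$\kappa=kk',\qquad D=W-W',\qquad R=2+|W|+|W'| .$$

**Condition (A).** The sample size $N=N_n$ tends to infinity. The pairs $(k_i,W_i)$ are iid with a law $P_n$ on $[0,\infty)\times\mathbb R^d$, where $d$ is fixed. Both $k_i$ and $E|W_i|^3$ are bounded uniformly in $n$. The law $P_n$ converges in total variation to a law $P_0$, and $H=E_0(\kappa DD^T)$ is positive definite. The errors $\epsilon_1,\dots,\epsilon_N$ are arbitrary real numbers. The $\Delta_i$ are arbitrary random variables with $|\Delta_i|\le b(1+|W_i|)$ for a nonrandom $b=b_n$.

The quantities $\beta$, $\epsilon_i$ and $\Delta_i$ may change with $n$ in any way, so limit statements under (A) are uniform in them. Model (1) reduces to (A), with $b=O(h^2)$, on conditioning on the errors and on which observations fall in the window. Ordinary Wilcoxon regression is the case $k_i=1$, $b=0$.

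## 3. THEORETICAL PROPERTIES

### 3.1 A Representation for Arbitrary Errors

The curvature of the objective function is governed by the pair count
$$q(s)=N^{-3/2}\,\#\{(i,j):|\epsilon_i-\epsilon_j|\le s\},\qquad s\ge0,$$
which includes the pairs with $i=j$. Let $e=\epsilon_I-\epsilon_J$, where $I$ and $J$ are independent and uniform on $\{1,\dots,N\}$. Define
$$\psi^+(x)=\sqrt N\{2P(e\le x)-1\},\qquad \psi^-(x)=\sqrt N\{2P(e<x)-1\}.$$
The symmetry of $e$ gives $\psi^-(x)=-\psi^+(-x)$. For $x>0$ it also gives $\psi^+(x)=q(x)$ and $\psi^-(x)=q(x-)$.

The population score at $\theta\in\mathbb R^d$ is the convex set
$$\Gamma(\theta)=\big\{E(\kappa D\psi):\ \psi^-(\theta^TD-bR)\le\psi\le\psi^+(\theta^TD+bR)\big\},\tag{5}$$
where $\psi$ ranges over measurable functions of $(k,W,k',W')$ that satisfy the bounds everywhere. Note that $\Gamma(-\theta)=-\Gamma(\theta)$. The perturbed rank score is
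$$\bar S=\frac{\sqrt N}{N(N-1)}\sum_{i\ne j}(V_i+V_j)k_ik_j(W_i-W_j)\,\mathrm{sign}(\epsilon_i-\epsilon_j).$$

**Theorem 3.1.** Under (A), there is a constant $C$, free of the errors, such that for all large $n$ and every $r>0$ with $r\ge Cb$,
$$P(|\bar\beta-\beta|\ge r)\le C/q(r),\tag{6}$$
$$E\big[\mathrm{dist}\{\bar S,\Gamma(\bar\beta-\beta)\}\,I(|\bar\beta-\beta|\le r)\big]\le C\,q(r)^{1/2}N^{-1/4}.\tag{7}$$
The same bounds hold for $\hat\beta$, with $V_i=1/2$ in $\bar S$.

For regular errors $\Gamma$ is asymptotically a linear map, and (7) is the usual linear representation. In general $\Gamma$ may have jumps and flat pieces, and it need not converge under any normalization.

### 3.2 Uniform Coverage

**Theorem 3.2.** Fix $0<\alpha<1$.

(a) Assume (A). Suppose that $\lambda>0$ and $b/\lambda\to0$, or that $b=\lambda=0$. Then the probability that $\ell^T\beta$ lies to the left of $I_n$ has upper limit at most $\alpha/2$, and so does the probability that it lies to the right.

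(b) In model (1), assume Conditions (C1)–(C4) of the Appendix. These require iid nondegenerate covariates with bounded conditional third moments and a design that is continuous at $u_0$, coefficient functions with $L$-Lipschitz derivatives, $h\to0$ and $nh\to\infty$. If $\lambda/h^2\to\infty$, then for $1\le m\le p$,
$$\liminf_{n\to\infty}\ \inf\ P\{a_m(u_0)\in I_n\}\ge1-\alpha .$$
The infimum is over all such coefficient functions and all joint distributions of $(\epsilon_1,\dots,\epsilon_n)$ independent of the covariates.

*Remark 1.* One may take $\lambda=h^2\log\log n$, which does not require knowledge of $L$. In the linear model no allowance is needed. Part (a) also covers the derivatives $a_m'(u_0)$, $0\le m\le p$, after division by $h$. The level $a_0(u_0)$ is not identified when the errors are arbitrary.

*Remark 2.* Suppose that the $X_i$ are iid, have a nonsingular covariance matrix and finite third moments, and are independent of the whole array $(U_i,\epsilon_i)_{i\le n}$. This is the situation of a randomized experiment run over time. The array may then be arbitrary, so the errors may depend on the $U_i$, and $a_0$ needs no smoothness. If $a$ is Hölder continuous with exponent $s\le1$, part (a) applies to the local constant fit with $k_i=1$, $W_i=X_i$ and $b=O(h^s)$, provided that $N\to\infty$.

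### 3.3 Length of the Interval

Let $\delta_N(A)=\inf\{s\ge0:q(s)\ge A\}$, the quantile of order $A/\sqrt N$ of the distances $|\epsilon_i-\epsilon_j|$. Let $M=kE_0\{k'(W-W')\mid W\}$ and $\Omega=\frac43E_0(MM^T)$.

**Theorem 3.3.** Assume (A), $\lambda>0$ and $b/\lambda\to0$.

(a) For each $A>0$ and all large $n$, the length of $I_n$ is at most $2\delta_N(A)+4\lambda$ with probability at least $1-C/(\alpha A)$. If $10A\le\sqrt N$, then $\delta_N(A)\le10A\mu/\sqrt N$, where $\mu$ is a median of $|e|$.

(b) Suppose instead that the errors are iid, independent of the covariates, with a fixed density $g$ and $\tau=\int g^2<\infty$. If $\sqrt N\lambda\to0$, the endpoints of $I_n$ are
$$\ell^T\hat\beta\pm\Phi^{-1}(1-\alpha/2)\,\frac{(\ell^TH^{-1}\Omega H^{-1}\ell)^{1/2}}{2\tau\sqrt N}+o_p(N^{-1/2}),$$
and the coverage tends to $1-\alpha$.

Under the conditions of Wang, Kai, and Li (2009), the standard error in (b) is the one in their Theorem 3.2. Part (a) shows that the stochastic part of the length is never of larger order than $\mu/\sqrt N$, and that it shrinks faster when the errors cluster. For iid gamma errors with shape $\nu<1/2$ it is $O_p(N^{-1/(4\nu)})$. For iid errors with an atom, the whole length is $O_p(\lambda)$. These statements concern a given bandwidth; we do not study its selection.

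### 3.4 Asymptotic Relative Efficiency

Let $\sigma_N^2$ be the variance of $\epsilon_I$, let $\|\theta\|_H^2=\theta^TH\theta$, and let $T\sim N(0,3H^{-1}\Omega H^{-1})$. Under the Lindeberg condition and with negligible bias, $T$ is the limit of $\sqrt N(\hat\beta_{LS}-\beta)/\sigma_N$. Here $\hat\beta_{LS}$ is the least squares estimator with the same weights and an intercept.

**Theorem 3.4.** Assume (A), $\sigma_N>0$ and $\sqrt Nb/\sigma_N\to0$. For every $x>0$,
$$\limsup_{n\to\infty}P\big(\sqrt N\|\hat\beta-\beta\|_H>\sigma_Nx\big)\le P\big\{\|T\|_H>(27/125)^{1/2}x\big\}.$$
For each $x$, the constant $27/125$ cannot be increased in the two-sample problem.

At a fixed error density, the classical bound applies to each coefficient separately, whatever the design. Uniformly over densities, this fails completely.

**Theorem 3.5.** For every $\eta>0$ there are a dimension $d$, a finitely supported covariate distribution with nonsingular covariance matrix, and error densities $g_n$ with the following properties. Each $g_n$ is smooth and has finite Fisher information. The $g_n$ are bounded by a fixed multiple of the standard normal density and converge weakly to it. In the linear model with $n$ iid observations and errors drawn from $g_n$ independently of the covariates,
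$$\sqrt n(\hat\beta_{LS,1}-\beta_1)\to N(0,\sigma_1^2)$$
in distribution, whereas the Wilcoxon estimator satisfies
$$\limsup_{n\to\infty}P\big(\sqrt n\,|\hat\beta_1-\beta_1|\le\sigma_1/\eta\big)\le\eta .$$

*Remark 3.* The classical bound lets $n\to\infty$ before taking the worst density, and Theorem 3.5 reverses that order. In the construction, estimation errors in the other coefficients move one group of residuals into the gaps of the error distribution. The objective function is then nearly flat in the first coefficient. The example is contrived, and by Theorem 3.4 its dimension must grow as $\eta\to0$. We have proved it for the linear model only, not for the local linear fit. Theorem 3.2 shows that $I_n$ remains valid even there.

## 4. EXAMPLES

Both examples are limit calculations in the linear model.

*Example 1 (standard errors fail).* Let $W$ be Bernoulli$(1/2)$. Draw the errors from a continuous, compactly supported density $g$ and round them to multiples of $c/\sqrt n$. Then the function $\Psi$ of Lemma A.6 is $\Psi(s)=c\tau(2\lfloor s/c\rfloor+1)$. By that lemma, $\sqrt n(\hat\beta-\beta)$ converges to the classical limit $\sigma_RZ$ rounded to the nearest multiple of $c$, where $\sigma_R^2=1/(3\tau^2)$ and $Z$ is standard normal. A perturbed estimate converges to the rounded value of $\sigma_R(Z+Z')$, with $Z'$ an independent copy of $Z$.

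Take $c=3\sigma_R$ and work in units of $\sigma_R$. Write rounding as $y+s(y)$, where $s$ is a sawtooth function of period 3. The Fourier series of $s$ and $s^2$ give, for every $z$,
$$\mathrm{Var}\{Z'+s(z+Z')\}\le\frac74+\sum_{j\ge1}\Big(4+\frac{9}{\pi^2j^2}\Big)e^{-2\pi^2j^2/9}<2.3 .$$
Since $1.96\sqrt{2.3}<3$, the estimate plus or minus 1.96 perturbation standard errors misses whenever the rounded limit is nonzero. As $n$ and then the number of perturbations tend to infinity, its coverage tends to $P(|Z|<1.5)\approx0.866$.

*Example 2 (least absolute deviations fail).* Let the error density have median zero and unequal positive one-sided limits $g_\pm$ there. Take a reference group with probability $1/2$ and $J$ other groups with probability $1/(2J)$ each. The target is the average effect of the $J$ groups relative to the reference.

With weights $V_i+1/2$, least absolute deviations fits a weighted median in each group. Put $\chi(z)=z/(2g_+)$ for $z>0$ and $\chi(z)=z/(2g_-)$ otherwise. The central limit theorem for the weighted sign statistics shows that $\sqrt n$ times the error of the perturbed estimate converges unconditionally to
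$$(2/J)^{1/2}\sum_{j=1}^J\chi(\sqrt2Z_j)-\sqrt2\,\chi(\sqrt2Z_0),$$
with independent standard normal $Z_j$. This has mean of exact order $\sqrt J$ and bounded variance. The limiting coverage of the percentile interval therefore tends to zero as $J\to\infty$. Theorem 3.2 is thus not a general property of convex robust estimators.

## APPENDIX: PROOFS

**Regularity Conditions.**

(C1) The $(U_i,X_i)$ are iid with a fixed law. The vector $(\epsilon_1,\dots,\epsilon_n)$ is independent of them.

(C2) The derivatives $a_0'$ and $a'$ are $L$-Lipschitz on a fixed neighborhood of $u_0$, for a fixed $L$.

(C3) The density of $U$ is continuous and positive at $u_0$, and $E(|X|^3\mid U=u)$ is bounded near $u_0$. As $u\to u_0$, the law of $X$ given $U=u$ converges in total variation to a law with nonsingular covariance matrix.

(C4) The kernel $K$ is a bounded probability density on $(-1,1)$, $h\to0$ and $nh\to\infty$.

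Below, $C$ denotes constants free of the errors and of $n$, and $P^*$ denotes probability given the data. We write $\bar\theta=\bar\beta-\beta$, and $B^\eta$ for the open $\eta$-neighborhood of a set $B$.

**Lemma A.1.** For $m,s>0$, $q(ms)\le(2m+3)q(s)$.

*Proof.* This is a crude form of an inequality of Alon and Yuster (1995). Let $p_j$ be the fraction of errors in $[js,(j+1)s)$. Then $P(|e|\le s)\ge\sum p_j^2$, while
$$P(|e|\le ms)\le\sum_{|j-l|\le m+1}p_jp_l\le(2m+3)\sum p_j^2 .\qquad\square$$

Hence, if $r>0$, $b\le r$ and $|\theta|\le r$, every $\psi$ in (5) satisfies
$$|\psi|\le q(2rR)\le6R\,q(r).\tag{A.1}$$

**Lemma A.2.** Under (A), $E|\bar S|\le C$ and $\bar S=S+S^*+O_p(N^{-1/2})$, where $S$ depends only on the data and $S^*=0$ when $V_i=1/2$. If $q(0)$ is bounded, then $S\to N(0,\Omega)$ in distribution, and the conditional law of $S^*$ converges weakly to $N(0,\Omega)$ in probability. The matrix $\Omega$ is positive definite.

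*Proof.* Put $M_i=k_iE\{k'(W_i-W')\mid W_i\}$, which has mean zero. The antisymmetric kernel $(V_i+V_j)k_ik_j(W_i-W_j)$ equals $(V_i+\frac12)M_i-(V_j+\frac12)M_j$ plus a degenerate term. The degenerate terms are uncorrelated for distinct pairs, so they contribute $O(N^{-1/2})$ to $\bar S$ in $L_2$. The rest is $S+S^*$, with
$$S=N^{-1/2}\sum_i2c_iM_i,\qquad S^*=N^{-1/2}\sum_i(V_i-\tfrac12)\,2c_iM_i,$$
where $c_i=(N-1)^{-1}\sum_j\mathrm{sign}(\epsilon_i-\epsilon_j)\in[-1,1]$. This also bounds $E|\bar S|$.

If $q(0)$ is bounded, each group of tied errors has size $O(N^{3/4})$, and so $N^{-1}\sum c_i^2\to1/3$. Lyapunov's theorem applies to $S$. In probability, $N^{-1}\sum4c_i^2M_iM_i^T\to\Omega$ and $\max_i|M_i|/\sqrt N\to0$, so Lindeberg's theorem applies conditionally to $S^*$.

Finally, $v^T\Omega v=0$ makes $v^TW$ constant on $\{k>0\}$ under $P_0$. Then $v^THv=0$, so $v=0$. $\square$

Let $s^+(x)=2I(x\ge0)-1$ and $s^-(x)=2I(x>0)-1$. Let $\hat G(\theta,u)$ be $\sqrt N$ times the average over $i\ne j$ of
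$$(V_i+V_j)\,\kappa\,\big\{(u^TD)_+\,s^+(\theta^TD+bR-e_{ij})-(u^TD)_-\,s^-(\theta^TD-bR-e_{ij})\big\},$$
where $e_{ij}=\epsilon_i-\epsilon_j$ and $\kappa,D,R$ are computed from observations $i$ and $j$. Its population version is the support function of $\Gamma(\theta)$:
$$G(\theta,u)=\sup_{y\in\Gamma(\theta)}u^Ty=E\big[\kappa\{(u^TD)_+\psi^+(\theta^TD+bR)-(u^TD)_-\psi^-(\theta^TD-bR)\}\big].$$

**Lemma A.3.** Assume (A), $r>0$ and $b\le r$. Then
$$\Lambda(r)=\sup_{|\theta|\le r,\ |u|\le1}|\hat G(\theta,u)+u^T\bar S-G(\theta,u)|$$
satisfies $E\Lambda(r)\le Cq(r)^{1/2}N^{-1/4}$.

*Proof.* The $(i,j)$ summand of $\hat G+u^T\bar S$ vanishes when $|e_{ij}|>|\theta^TD|+bR$. It therefore has envelope $F_{ij}=C(V_i+V_j)R\,I(|e_{ij}|\le2rR)$. By (A.1),
$$\sum_{i\ne j}EF_{ij}^2\le CN^{3/2}E\{R^2q(2rR)\}\le CN^{3/2}q(r).$$
The summands are built by finitely many sums and products from fixed functions, indicators of half-spaces in $(D,R,e_{ij})$, and the functions $(u^TD)_\pm$. Their uniform covering numbers relative to the envelope are thus polynomially bounded, with constants free of $r$, $b$ and the errors.

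For such a class and independent, not necessarily identically distributed, summands, the expected supremum of the centered sum is at most $C(\sum EF^2)^{1/2}$ (Pollard 1990, sec. 7). Split the pairs $i<j$ into at most $N$ matchings. The summands within a matching are independent. Adding the bounds and using the Cauchy–Schwarz inequality gives $C\{N\cdot N^{3/2}q(r)\}^{1/2}$. After multiplication by $2\sqrt N/\{N(N-1)\}$, this is the stated bound.

The mean of $\hat G+u^T\bar S$ differs from $G$ only because $e$ includes the pairs $I=J$. The difference is $O(N^{-1/2})$, which is absorbed because $q(r)\ge N^{-1/2}$. $\square$

### Proof of Theorem 3.1

At a minimizer of (3), some subgradient is zero. This subgradient is a sum of terms $(V_i+V_j)\kappa D\sigma_{ij}$, where $\sigma_{ij}$ is a subgradient of $|\cdot|$ at $\bar\theta^TD-e_{ij}-(\Delta_i-\Delta_j)$. Since $|\Delta_i-\Delta_j|\le bR$,
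$$s^-(\bar\theta^TD-bR-e_{ij})\le\sigma_{ij}\le s^+(\bar\theta^TD+bR-e_{ij}).$$
Therefore $\hat G(\bar\theta,u)\ge0$ for all $u$. When $|\bar\theta|\le r$, it follows that
$$\mathrm{dist}\{\bar S,\Gamma(\bar\theta)\}=\sup_{|u|\le1}\{u^T\bar S-G(\bar\theta,u)\}\le\Lambda(r).$$
This proves (7).

For a unit vector $v$, every summand of $\hat G(sv,-v)$ is nonincreasing in $s$. So if $\theta\neq0$ lies on the segment from $0$ to $\bar\theta$ and $|\theta|\le r$, then $\hat G(\theta,-\theta/|\theta|)\ge0$, and
$$\inf_{y\in\Gamma(\theta)}\theta^Ty\le\theta^T\bar S+|\theta|\Lambda(r).\tag{A.2}$$

We next bound the left side from below. Let $y=E(\kappa D\psi)\in\Gamma(rv)$, and write $x=v^TD$. Where $|x|>2bR/r$, Lemma A.1 gives
$$x\psi\ge|x|\,q(r|x|/2)\ge q(r)\,x^2/(3|x|+4).$$
Elsewhere, both $|x\psi|$ and this lower bound are at most $C(b/r)R^2q(r)$, by (A.1). Thus
$$v^Ty\ge q(r)\big[E\{\kappa x^2/(3|x|+4)\}-Cb/r\big].$$
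The expectation converges, uniformly in $v$, to a continuous positive function on the unit sphere. Hence $v^Ty\ge c_1q(r)$ for a constant $c_1>0$, once $n$ is large and $b/r$ is below a fixed constant.

By (A.2), the event $|\bar\theta|\ge r$ implies $c_1q(r)\le|\bar S|+\Lambda(r)$. Since $q\le\sqrt N$, the right side has bounded mean. Markov's inequality gives (6). The argument is unchanged when $V_i=1/2$. $\square$

Two further lemmas are needed for Theorem 3.2. The first converts symmetry into coverage.

**Lemma A.4.** Let $Z\sim N(0,\Omega)$, and let $F$ be a Borel set with $F\cap(-F)=\emptyset$. Put $\pi(y)=P(y+Z\in F)$. Then $P\{\pi(Z)\ge1-a\}\le a$ for $0<a<1/2$.

*Proof.* We may take $\Omega$ to be the identity. Since $\pi(y)+\pi(-y)\le1$, the set $A_0=\{\pi\le1/2\}$ has Gaussian measure at least $1/2$. By the Neyman–Pearson lemma, $\pi(y+u)\le\Phi(|u|)$ for $y\in A_0$. So $\pi<1-a$ on $A_0^z$, where $z=\Phi^{-1}(1-a)$. The Gaussian isoperimetric inequality (Borell 1975; Sudakov and Tsirelson 1978) states that the $z$-neighborhood of a set of measure at least $1/2$ has measure at least $\Phi(z)$. $\square$

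The representation (7) has a remainder, and a small change in the score can change the estimate greatly. The second lemma shows that the set of scores leading to overestimation, after a small translation, stays a fixed distance from its reflection.

**Lemma A.5.** Assume (A), $0<\lambda\le r=r_n$, $b/\lambda\to0$, and that $q(r)$ is bounded. Let
$$B_n=\bigcup\{\Gamma(\theta):|\theta|\le r,\ \ell^T\theta>\lambda\}.$$
Then $\liminf_n\mathrm{dist}(-c\ell,\,B_n+B_n)>0$ for each $c>0$.

*Proof.* Suppose not. Along a subsequence there are $\theta_1,\theta_2$ as in the definition of $B_n$, and corresponding $\psi_1,\psi_2$ in (5), such that $\zeta_n=\psi_1+\psi_2$ satisfies $E(\kappa D\zeta_n)\to-c\ell$. By (A.1), $|\zeta_n|\le CR$. Convergence in total variation and the bound on third moments give
$$E_0(\kappa D\zeta_n)\to-c\ell .\tag{A.3}$$

Put $w_n=\theta_1+\theta_2$, so that $\ell^Tw_n>2\lambda$. If $w_n^TD>2bR$, then
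$$\psi_1\ge\psi^-(\theta_1^TD-bR)\ge\psi^+(-\theta_2^TD+bR)=-\psi^-(\theta_2^TD-bR)\ge-\psi_2 ,$$
and so $\zeta_n\ge0$. In the same way $\zeta_n\le0$ if $w_n^TD<-2bR$. Consequently,
$$|\zeta_n|\,|w_n^TD|\le\zeta_n\,w_n^TD+4bR|\zeta_n|\quad\text{everywhere}.\tag{A.4}$$

Call a subspace $\mathcal V$ *carrying* if $E_0\{\kappa|D||\zeta_n|I(D\notin\mathcal V)\}\to0$ along some further subsequence. The whole space is carrying. Choose a carrying $\mathcal V$ of least dimension and pass to its subsequence. By (A.3),
$$E_0\{\kappa D\zeta_nI(D\in\mathcal V)\}\to-c\ell ,$$
so $\ell\in\mathcal V$. The projection $\tilde w_n$ of $w_n$ on $\mathcal V$ therefore has $|\tilde w_n|\ge\ell^T\tilde w_n>2\lambda$. Passing to a subsequence again, $v_n=\tilde w_n/|\tilde w_n|$ tends to a unit vector $v\in\mathcal V$ with $\ell^Tv\ge0$.

On $\{D\in\mathcal V\}$ we have $w_n^TD=\tilde w_n^TD$. Dividing (A.4) by $|\tilde w_n|$ and integrating gives
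$$E_0\{\kappa|\zeta_n||v_n^TD|I(D\in\mathcal V)\}\le v_n^TE_0\{\kappa D\zeta_nI(D\in\mathcal V)\}+Cb/\lambda\ \to\ -c\,\ell^Tv\le0 .$$
Thus $\kappa\zeta_n\to0$ in measure on $\{D\in\mathcal V,\ v^TD\ne0\}$. Since $\kappa|D||\zeta_n|\le CR^2$, dominated convergence shows that $\mathcal V\cap v^\perp$ is carrying. This contradicts the choice of $\mathcal V$. $\square$

### Proof of Theorem 3.2

(a) First let $\lambda>0$. If $\ell^T\beta$ lies to the left of $I_n$, then $p_n=P^*(\ell^T\bar\theta>\lambda)$ is at least $1-\alpha/2$. The other side is the same with $-\ell$ in place of $\ell$. It suffices to prove that
$$\limsup_nP(p_n\ge1-\alpha/2)\le\alpha/2 .\tag{A.5}$$
Fix a large $A$ and a small $c>0$, and put $r=\delta_N(A)$. For large $n$ this is finite and $q(r)\ge A$. The constants $C$ below depend on neither $A$ nor $c$.

Along indices with $r\le\lambda$, we have $q(\lambda)\ge A$. Then (6) gives $Ep_n\le C/A$, so $P(p_n\ge1/2)\le2C/A$.

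Along indices with $r>\lambda$, Lemma A.1 gives $q(r)\le7q(r/2)\le7A$. So Lemmas A.2 and A.5 apply. Choose $\eta>0$ with $\mathrm{dist}(-c\ell,B_n+B_n)>4\eta$ for large $n$. Then
$$F_n=B_n^{2\eta}+c\ell/2$$
is disjoint from $-F_n$. Let $\pi_n$ be the function of Lemma A.4 for this set. It is Lipschitz with a constant that depends only on $\Omega$.

By Theorem 3.1 and Lemma A.2, there is an event $\mathcal E_n$ of probability at most $C/A+o(1)$ outside which $\ell^T\bar\theta>\lambda$ implies $S+S^*\in B_n^\eta$. The conditional law of $S^*$ tends to $N(0,\Omega)$ in Prokhorov distance, in probability. Therefore
$$p_n\le\pi_n(S+c\ell/2)+P^*(\mathcal E_n)+o_p(1)\le\pi_n(S)+Cc+P^*(\mathcal E_n)+o_p(1).$$
By Markov's inequality, $P^*(\mathcal E_n)\le A^{-1/2}$ except with probability $CA^{-1/2}+o(1)$. Also $S\to N(0,\Omega)$, and the $\pi_n$ are uniformly Lipschitz. Lemma A.4 now gives
$$\limsup_nP(p_n\ge1-\alpha/2)\le\alpha/2+Cc+CA^{-1/2}.$$
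Letting $c\to0$ and $A\to\infty$ proves (A.5).

Now let $b=\lambda=0$. For each $n$, the two error probabilities are right-continuous in the allowance. Choose a positive allowance that changes each by less than $1/n$, and apply the case just proved.

(b) Condition on the errors and on the set of indices in the window. By (C1), the pairs $(t_i,X_i)$ in the window are iid. By (C3), their law converges in total variation to the product of the uniform law on $(-1,1)$ and the limiting law of $X$.

Under this limit, $v_1^TX+t(v_2^TX+v_3)$ is constant on $\{K(t)>0\}$ only if $v_1$, $v_2$ and $v_3$ all vanish. So $H$ is positive definite. By (C2) we may take $b=Lh^2/2$. Thus (A) holds along every sequence of window sizes $N_n\ge(nh)^{1/2}$, error vectors and coefficient functions. The bound in (a) is therefore uniform over them. Since $P\{N\ge(nh)^{1/2}\}\to1$, integration completes the proof. $\square$

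### Proof of Theorem 3.3

(a) Put $r=\max\{\delta_N(A),\lambda\}$. By (6) and Markov's inequality, $P^*(|\bar\theta|\ge r)<\alpha/2$ except with probability $C/(\alpha A)$. Both quantiles in (4) are then within $r$ of $\ell^T\beta$, which bounds the length.

For $0<s\le\mu$, Lemma A.1 gives $\sqrt N/2\le q(\mu)\le5(\mu/s)q(s)$. Take $s=10A\mu/\sqrt N$. If $\mu=0$, then $q(0)\ge A$ directly.

(b) The density of $\epsilon_1-\epsilon_2$ is continuous and equals $\tau$ at zero. So $q(s/\sqrt N)$ has mean tending to $2\tau s$. Its variance is at most $2P(|\epsilon_1-\epsilon_2|\le s/\sqrt N)\to0$. By monotonicity, $\psi^\pm(x/\sqrt N)\to2\tau x$ locally uniformly, in probability.

By (A.1) and dominated convergence, $\Gamma(\theta/\sqrt N)$ tends to $\{2\tau H\theta\}$, uniformly on bounded sets. Theorem 3.1 and Lemma A.2, applied given the errors, yield
$$\sqrt N(\hat\beta-\beta)=(2\tau H)^{-1}S+o_p(1),\qquad\sqrt N(\bar\beta-\hat\beta)=(2\tau H)^{-1}S^*+o_p(1).$$
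Both conclusions follow. $\square$

The constructions use the following limit theorem.

**Lemma A.6.** Let $N=n$, $k_i=1$ and $b=0$. Let $W$ be bounded, with a fixed law and nonsingular covariance matrix. Let the errors be iid and independent of the covariates, with
$$\sqrt n\,P(|\epsilon_1-\epsilon_2|\le s/\sqrt n)\to\Psi(s)<\infty$$
for almost every $s>0$. Suppose that $E\int_0^{|\theta^TD|}\Psi(s)\,ds-\theta^Tz$ has a unique minimizer $\theta(z)$ for almost every $z$. Then $\sqrt n(\hat\beta-\beta)$ and any fixed number of perturbed versions converge jointly in distribution to $\theta(Z),\theta(Z+Z_1),\theta(Z+Z_2),\dots$, where $Z,Z_1,\dots$ are iid $N(0,\frac43\mathrm{Cov}\,W)$.

*Proof.* Put $x=\theta^TD/\sqrt n$. Consider the $U$-statistic with kernel
$$n(V_i+V_j)\{|e_{ij}-x|-|e_{ij}|+x\,\mathrm{sign}(e_{ij})\}.$$
By symmetry its mean is $nE(|x|-|e_{12}|)_+$, which tends to $E\int_0^{|\theta^TD|}\Psi$. The kernel is at most $2n(V_i+V_j)|x|I(|e_{ij}|\le|x|)$ in absolute value. So the variance is $O\{P(|e_{12}|\le C/\sqrt n)\}=o(1)$.

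The centered and rescaled objective function is this statistic minus $\theta^T\bar S$. Lemma A.2 gives the joint limit of the scores. Finally, if convex random functions converge in finite-dimensional distributions to a finite one with an almost surely unique minimizer, their minimizers converge in distribution (Hjort and Pollard 1993; Knight 1998). $\square$

### Proof of Theorem 3.4

Rescale so that $\sigma_N=1$. Along a subsequence on which $q(N^{-1/2})\to\infty$, Lemma A.1 and (6) give $\sqrt N(\hat\beta-\beta)\to0$ in probability. So we may assume that $q(N^{-1/2})$ is bounded.

Hodges and Lehmann (1956) showed that a density $f$ with variance $\sigma^2$ has $\int f^2\ge g_0/\sigma$, where $g_0=3/(5\sqrt5)$. Equality holds for the parabolic density. Let $f_s$ be the density of $\epsilon_I$ plus an independent uniform variable on $[0,s]$. Then $s^2\int f_s^2=E(s-|e|)_+$, and so
$$\psi^-(s)\ge\frac1s\int_0^sq=\sqrt N\,s\int f_s^2\ge\frac{g_0\sqrt N\,s}{(1+s^2/12)^{1/2}},\qquad s>0 .$$
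Use this bound where $|\theta^TD|>\sqrt NbR$, and use (A.1) elsewhere. Since $\sqrt Nb\to0$,
$$\inf\{\theta^Ty:\ \|\theta\|_H=x,\ y\in\Gamma(\theta/\sqrt N)\}\ge g_0x^2-o(1).$$
By (A.2), the event $\sqrt N\|\hat\beta-\beta\|_H>x$ implies $g_0x\le\|H^{-1}S\|_H+o_p(1)$. The bound follows because $\sqrt3H^{-1}S\to T$ and $3g_0^2=27/125$.

For sharpness, use Example 1 with the parabolic density of variance one. There $\sigma_R^2=(125/108)\mathrm{Var}\,T$. The limit has absolute value at least $c$ exactly when $2\sigma_R|Z|\ge c$, up to a null set, and $(2\sigma_R)^2=(125/27)\mathrm{Var}\,T$. Let $c$ decrease to $x/\sqrt H$. $\square$

### Proof of Theorem 3.5

Call $f$ a *pattern* if it is a finite product of smooth nonnegative periodic functions with mean one, whose fundamental frequencies are linearly independent over the rationals. Its autocorrelation is
$$\gamma(x)=\lim_{y_0\to\infty}y_0^{-1}\int_0^{y_0}f(y)f(y+x)\,dy .$$
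By Weyl's equidistribution theorem, $\gamma$ is the product of the autocorrelations of the factors. Put $\rho(x)=\frac12\int(|x|-|y|)_+\gamma(y)\,dy$, so that $\rho$ is even and $\rho''=\gamma$. For every pattern used below, $f'^2/f$ is bounded and $\gamma$ lies between two positive constants. All passages to the limit in minimizers use the convexity result quoted in Lemma A.6.

*Step 1: Reduction to a Gaussian problem.* Take finitely many distinct nonzero vectors $w_c$ spanning $\mathbb R^d$, and weights $p_c>0$. For small $\nu$, let $W=w_c$ with probability $\nu p_c$, and let $W=0$ otherwise. Let $\phi$ be the standard normal density, $\tau=\int\phi^2$ and $\sigma=(12\tau^2\nu)^{-1/2}$. Take
$$g_n(x)\propto\phi(x)f(\sqrt n\,x/\sigma).$$
The normalizing constant tends to one, and $g_n$ has the properties stated in the theorem. The density of $\epsilon_1-\epsilon_2$ at $\sigma x/\sqrt n$ tends boundedly to $\tau\gamma(x)$. So Lemma A.6 applies with $\Psi(s)=2\tau\sigma\rho'(s/\sigma)$. It shows that $\sqrt n(\hat\beta-\beta)/\sigma$ converges to the minimizer of
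$$E\rho(\theta^TD)/(2\nu)-\theta^TZ,\qquad Z\sim N(0,\nu^{-1}\mathrm{Cov}\,W).$$
As $\nu\to0$, this converges to the minimizer of
$$\sum_c\big\{p_c\,\rho(\theta^Tw_c)-p_c^{1/2}Z_c\,\theta^Tw_c\big\},\tag{A.6}$$
with independent standard normal $Z_c$. The limiting covariance matrix of $\sqrt n(\hat\beta_{LS}-\beta)/\sigma$ converges to $(3/\pi)(\sum_cp_cw_cw_c^T)^{-1}$.

*Step 2: A characteristic function with a negative value.* For $f(x)=1+\cos\omega x$ we have $\gamma(x)=1+\frac12\cos\omega x$ and $\rho'(x)=x+\sin(\omega x)/(2\omega)$. For standard normal $Z$, let $\xi^0$ minimize $\rho(x)-Zx$. Its distribution function is $\Phi\circ\rho'$. Integration by parts gives
$$E\cos(t\xi^0)=e^{-t^2/2}+t\int\{\Phi(\rho'(x))-\Phi(x)\}\sin(tx)\,dx .$$
The term in braces equals
$$\phi(x)\frac{\sin\omega x}{2\omega}+\phi'(x)\frac{\sin^2\omega x}{8\omega^2}$$
up to a remainder with $L_1$ norm $O(\omega^{-3})$. Take $t=2\omega-1$. All resulting frequencies are of order $\omega$ and contribute exponentially small amounts, except for the term $\frac14\sin x$ in $\sin^2(\omega x)\sin(tx)$. Since $\int\phi'(x)\sin x\,dx=-e^{-1/2}$,
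$$E\cos(t\xi^0)=-\frac{e^{-1/2}}{16\omega}+O(\omega^{-2}).$$
Fix $\omega$ so large that this is negative.

*Step 3: Amplification.* Put $\eta_1=\eta^2/4$. Replace $\gamma(y)\,dy$ in the definition of $\rho$ by the measure with mass $\delta\gamma(j\delta)$ at each point $j\delta$, $j\in\mathbb Z$. The corresponding minimizer $\xi^\delta$ is almost surely unique, lies in $\delta\mathbb Z$, and tends to $\xi^0$ as $\delta\to0$. Fix $\delta$ with $E\cos(t\xi^\delta)<0$ and $\omega\delta/\pi$ irrational. Then fix an integer $r$ with
$$\{1+\tfrac12E\cos(t\xi^\delta)\}^r<\eta_1 .$$

Choose rationally independent $\omega_1,\dots,\omega_r$, and let $f_2(x)=\prod_l(1+\cos\omega_lx)$. Its autocorrelation is $\gamma_2(x)=\prod_l(1+\frac12\cos\omega_lx)$. By Kronecker's theorem, we can choose $v\in\mathbb R^r$ with $\omega_lv_j\delta$ arbitrarily close to $t\delta\,I(l=j)$ modulo $2\pi$, for all $l$ and $j$. Along such choices, for iid copies $\xi_j^\delta$,
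$$\gamma_2\Big(\sum_jv_j\xi_j^\delta\Big)\to\prod_l\{1+\tfrac12\cos(t\xi_l^\delta)\}$$
pointwise and boundedly. Fix $v$ for which the left side has mean less than $\eta_1$.

Let $f_1$ be $1+\cos\omega x$ times a smooth, positive, $\delta$-periodic function with mean one. As that function concentrates on $\delta\mathbb Z$, the measure $\gamma_1(y)\,dy$ converges vaguely to the discrete measure above. So $(\rho_1')^{-1}(Z)\to\xi^\delta$. We can therefore fix $f_1$ such that
$$E\gamma_2(v^T\xi)<\eta_1,\tag{A.7}$$
where $\xi\in\mathbb R^r$ has iid coordinates distributed as $(\rho_1')^{-1}(Z)$.

*Step 4: The design.* Let $d=1+Jr$ and $\theta=(s,x_1,\dots,x_J)$, with $s\in\mathbb R$ and $x_j\in\mathbb R^r$. Use the pattern $f(x)=f_1(Bx)f_2(x)$, where $B$ avoids a countable set so that the frequencies are independent. For $m>0$, use the following support points:

- for each $j\le J$ and $l\le r$, a point with $\theta^Tw_c=x_{jl}/B$ and $p_c=B^2/\gamma_2(0)^2$;
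- for each $j\le J$, a point with $\theta^Tw_c=s+v^Tx_j$ and $p_c=m/J$.

In a linear model that observes each $\theta^Tw_c$ with variance $1/p_c$, one can estimate each $x_j$ from the first set of points and then $s$ by averaging over the second. The Gauss–Markov theorem gives
$$\Big\{\Big(\sum_cp_cw_cw_c^T\Big)^{-1}\Big\}_{11}\le\frac1m+\frac{|v|^2\gamma_2(0)^2}{J}.\tag{A.8}$$

Here $\gamma(x)=\gamma_1(Bx)\gamma_2(x)$, and $\gamma_1$ has mean one. As $B\to\infty$, we have $B^2\rho(x/B)\to\gamma_2(0)\rho_1(x)$ and $\rho(x)\to\rho_2(x)$. So (A.6) converges to the strongly convex function
$$\frac1{\gamma_2(0)}\sum_{j,l}\{\rho_1(x_{jl})-Z_{jl}x_{jl}\}+\sum_j\Big\{\frac mJ\rho_2(s+v^Tx_j)-\Big(\frac mJ\Big)^{1/2}Z_j(s+v^Tx_j)\Big\}.$$
Its minimizer satisfies
$$\frac1J\sum_j\rho_2'(s+v^Tx_j)=\frac{\bar Z}{\sqrt m},\qquad\bar Z=J^{-1/2}\sum_jZ_j,\tag{A.9}$$
$$\rho_1'(x_{jl})=Z_{jl}-\gamma_2(0)v_l\Big\{\frac mJ\rho_2'(s+v^Tx_j)-\Big(\frac mJ\Big)^{1/2}Z_j\Big\}.\tag{A.10}$$

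Let $J\to\infty$ with $m$ fixed. Put $\xi_{jl}=(\rho_1')^{-1}(Z_{jl})$ and $d_J=J^{-1}\sum_j|x_j-\xi_j|$. Both $\rho_1'$ and $\rho_2'$ are increasing, bi-Lipschitz and zero at zero. So (A.9) gives $|s|\le Cd_J+O_p(1)$, and (A.10) gives $d_J\le C(|s|+d_J)/J+O_p(J^{-1/2})$. Hence $s=O_p(1)$ and $d_J=o_p(1)$.

By the law of large numbers, which is uniform on compact sets here, (A.9) becomes
$$F(s)=\bar Z/\sqrt m+o_p(1),\qquad F(s)=E\rho_2'(s+v^T\xi).$$
The function $F$ is strictly increasing, and it is odd because $\xi$ is symmetric. By (A.7), $F'(0)<\eta_1$. Therefore
$$\lim_{m\to\infty}\lim_{J\to\infty}P(\sqrt m\,|s|\le2/\eta)=P\{|Z|\le2F'(0)/\eta\}<\eta/2 .$$

Choose $m$ large, then $J$ large, then $B$ large, and finally $\nu$ small. The portmanteau theorem at each stage gives
$$\limsup_nP\big\{\sqrt n\,|\hat\beta_1-\beta_1|\le2\sigma/(\eta\sqrt m)\big\}\le\eta .$$
By (A.8) and Step 1, the same choices give $\sigma_1\le2\sigma/\sqrt m$. This proves the theorem. $\square$
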